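\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}_\epsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ux}{\underline{x}}
\newcommand{\fad}{\hat f^{\mathrm{ad}}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{{\sc Minimax risk and the price of adaptation for time-dependent multivariate functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of time and space is observed in Gaussian white noise of intensity $\epsilon$. It lies in a ball of Bigot and Sapatinas: its spatial Besov norm is bounded at all times, and each spatial wavelet coefficient has temporal Besov smoothness $s_2$, with a radius of its own. We determine the minimax $L^2$-rate for the least favourable square-summable radii, for all parameter values and with all logarithmic factors. There are three regimes, and one adaptive estimator attains the rate in all of them. When the spatial indices satisfy $q_1\ge\min(p_1,2)$, we also determine the order of the minimax risk of every individual ball, and prove that the worst-case price of not knowing the radii has exact order $(\log(1/\epsilon))^{2s_2/(2s_2+1)}$.
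\end{abstract}

\noindent\emph{Keywords:} Adaptation; Besov spaces; Minimax risk; Mixed norms; Model selection; Wavelets.

\noindent\emph{AMS classifications:} Primary 62G05, 62G20; Secondary 62C20.

\section{Introduction}

Minimax estimation of a function whose smoothness depends on the direction has been studied mainly over anisotropic Besov and Nikolskii classes \cite{NvS,KLP,Ak,ACF,Le15} and over classes of mixed smoothness \cite{BPP}. For a sequence of images, time has a special role, and it is natural to ask for spatial smoothness at every instant. Following \cite{CKL}, we work with the model
\begin{equation}\label{model}
dY(t,\ux)=f(t,\ux)\,dt\,d\ux+\epsilon\,dW(t,\ux),\qquad t\in T=[0,1],\quad \ux\in\XX=[0,1]^d,
\end{equation}
where $W$ is Gaussian white noise on $T\times\XX$. Throughout, $0<\epsilon\le 1/e$ and $\cL=\log(1/\epsilon)$.

\medskip
Bigot and Sapatinas \cite{BS} expand $f(t,\cdot)=\sum_\lambda\alpha_\lambda(t)\psi_\lambda$ in a spatial wavelet basis. They bound the $B^{s_1}_{p_1,q_1}$-norm of $f(t,\cdot)$ by $A_1$ for all $t$, and the $B^{s_2}_{p_2,q_2}$-norm of $\alpha_\lambda$ by $A_\lambda$, where $\sum_\lambda A_\lambda^2\le A_2^2$. We call $(A_\lambda)$ the \emph{envelope}. Set
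\begin{gather*}
\sigma_1=\frac{s_1}{d},\qquad \sigma_2=s_2,\qquad u_i=\frac1{p_i}-\frac12,\qquad v_i=\max(u_i,0),\qquad \nu_i=\sigma_i-u_i,\\
\frac1\sigma=\frac1{\sigma_1}+\frac1{\sigma_2},\qquad \beta=\frac{2s_2}{2s_2+1},\qquad \Delta=\frac{v_1}{\sigma_1}+\frac{v_2}{\sigma_2},\qquad p'=\min(p_1,2).
\end{gather*}
The balls are defined for $s_i>0$, $1\le p_i,q_i\le\infty$ and $\nu_i>0$. These are our standing assumptions.

\medskip
The main result of \cite{BS}, Theorem 3, states that a block-thresholding estimator has risk $O(\epsilon^{4\sigma/(2\sigma+1)})$, whatever the envelope. (The exponent is written $4s/(2s+d+1)$ there.) It assumes $\sigma_i\ge1/p_i$ when $p_i<2$. This forces $\Delta\le1$, with equality only if $p_1=p_2=1$, $s_1=d$ and $s_2=1$. The minimax problem is not settled by that paper, even in this range. The lower bound there assumes $A_\lambda\ge A2^{-d(j+1)/2}$ at every level $j$, which no square-summable envelope satisfies. The upper bound fails for some envelopes when $p_1,p_2<2$, as Section \ref{sec:ex} shows.

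\medskip
We obtain three results. First, for all parameter values, the minimax rate for the least favourable envelope is
\begin{equation}\label{rate}
r_\epsilon=\begin{cases}
\epsilon^{4\sigma/(2\sigma+1)}, & \Delta<1,\\[2pt]
(\epsilon^2\cL^{1+\kappa})^{2\sigma/(2\sigma+1)}, & \Delta=1,\\[2pt]
(\epsilon^2\cL)^{2\sigma_*/(2\sigma_*+1)}, & \Delta>1,
\end{cases}
\end{equation}
where
\[
\kappa=1+\frac1{\sigma_1}\Big(\frac12-\frac1{\max(p_1,q_1)}\Big),\qquad
\frac1{\sigma_*}=\frac1\sigma+\frac{\Delta-1}{\max(\nu_1,\nu_2)} .
\]
An estimator that depends only on $\epsilon$ and the data attains this rate, and its risk on each fixed ball is $o(r_\epsilon)$ (Theorem \ref{th:rates}). Second, if $q_1\ge p'$, the minimax risk for an \emph{arbitrary} envelope has the order of the value of an explicit deterministic maximization problem. The same adaptive estimator is rate-optimal over every ball taken together with its relabellings (Theorems \ref{th:low}--\ref{th:ad}). For regular envelopes and $\Delta<1$ the value has a closed form, valid for every $q_1$ (Theorem \ref{th:reg}). Third, again for $q_1\ge p'$, no estimator is optimal for all envelopes at once, and the smallest possible loss factor has order $\cL^\beta$ (Theorem \ref{th:price}).

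\medskip
The results for other anisotropic classes cited above involve neither individual radii nor a supremum in time combined with an inhomogeneous spatial norm. The difference is substantial. For $p_1,p_2\le2$, the Nikolskii class with the same indices admits a uniformly $L^2$-consistent estimator only if $\Delta<1$ \cite{Le15}, so the last two lines of \eqref{rate} have no counterpart there. Neykov \cite{Ney} expresses the minimax risk of any bounded convex subset of $\RR^n$ through its local entropy, which leaves that entropy to be computed.

\medskip
Several of our tools are borrowed. The estimator uses a two-level complexity penalty of the type introduced by Abramovich and Grinshtein \cite{AG} for sparse groups of sparse vectors, and we analyse it with the oracle inequality of Birg\'e and Massart \cite{BM}. Describing a minimax risk by a hardest simple subproblem goes back to \cite{DLM}. Our priors are built from the independent-blocks spike prior (see \cite{Jo}). They are handled with the information inequality for sub-Gaussian variables, as in \cite{RZ}; see \cite{JV} for a related use with squared error. The new work lies in constructing priors that obey the constraint at every instant, in matching them with the oracle risk of an arbitrary member of the ball, and in evaluating the resulting bound.

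\medskip
Section \ref{sec:ex} explains why a different estimator is needed. Sections \ref{sec:wav} and \ref{sec:smooth} introduce the norms, the balls and the maximization problem. Lower bounds are proved in Section \ref{sec:low} and upper bounds in Section \ref{sec:up}. Section \ref{sec:rates} derives the explicit rates, and Section \ref{sec:conc} records what remains open. Two auxiliary lemmas are proved in the Appendix.

\section{A motivating example}\label{sec:ex}

We use the notation of Sections \ref{sec:wav} and \ref{sec:smooth}. The estimator of \cite{BS} divides the temporal coefficients of each $\alpha_\lambda$ into blocks of length $L_\epsilon=1+\lfloor2\cL\rfloor$. It sets a block to zero unless the observed sum of squares reaches a fixed multiple, larger than $4$, of $\epsilon^2L_\epsilon$. A signal with at most one moderate spike in each block defeats this rule.

Let $p_1,p_2<2$. Choose a power of two $n\in[L_\epsilon,2L_\epsilon)$ and put $\delta^2=(\epsilon^2n^\Delta)^{2\sigma/(2\sigma+1)}$. Take a spatial level with $N\asymp(n^{u_1}/\delta)^{1/\sigma_1}$ indices, numbered $1,\dots,N$, and a temporal level with $kn$ positions, where $k\asymp(\delta n^{\nu_2})^{-1/\sigma_2}$. Give the $i$-th index the coefficient $\mu=c_0\delta(Nk)^{-1/2}$ at the positions congruent to $i$ modulo $n$. All other coefficients are zero. At any time, $O(N/n)$ of the $\alpha_\lambda(t)$ are non-zero, and each is $O(\mu\sqrt{kn})$. Hence
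\[
\sup_t\|\alpha(t)\|_\XX\lesssim c_0\delta N^{\sigma_1}n^{-u_1}\asymp c_0,\qquad
\Big(\sum_\lambda\|\alpha_\lambda\|_T^2\Big)^{1/2}=c_0\delta k^{\sigma_2}n^{\nu_2}\asymp c_0,\qquad
\mu^2\asymp c_0^2\epsilon^2n .
\]
For small $c_0$, the expected sum of squares in a block is at most $2\epsilon^2L_\epsilon$. By Markov's inequality, each block is discarded with probability at least $1/2$. The risk is therefore at least $c_0^2\delta^2/2$, which exceeds $\epsilon^{4\sigma/(2\sigma+1)}$ by a factor of order $\cL^{2\sigma\Delta/(2\sigma+1)}$.

To get a single envelope, take $\epsilon_i\to0$ so fast that the spatial levels are distinct and this factor exceeds $8^i$. Multiply the $i$-th signal by $2^{-i}$. All these signals lie in one ball with a square-summable envelope, and on that ball the risk of the block estimator is not $O(\epsilon^{4\sigma/(2\sigma+1)})$.

\section{Wavelets and Besov spaces}\label{sec:wav}

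Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be a periodized orthonormal wavelet basis of $L^2(\XX)$. Its index set is the union of levels $\Lambda_j$, $j\ge-1$, of sizes $N_{-1}=1$ and $N_j=(2^d-1)2^{jd}$ for $j\ge0$. Let $(\tilde\psi_{m,\ell})$, with $m\ge-1$ and $0\le\ell<M_m=\max(1,2^m)$, be an orthonormal basis of $L^2(T)$ obtained by periodizing bounded, compactly supported wavelets. Regard $T$ as a circle. For some $K\ge1$,
\begin{equation}\label{loc}
|\tilde\psi_{m,\ell}|\le KM_m^{1/2}\mathbf 1_{I_{m,\ell}},\qquad I_{m,\ell}=\{t:\operatorname{dist}(t,\ell/M_m)\le K/M_m\}.
\end{equation}
Put $K'=4K+1$. If $M_{m'}\le M_m$, an arc of level $m$ meets at most $K'$ arcs of level $m'$. In particular, a point lies in at most $K'$ arcs of any one level.

For a sequence $b=(b_\lambda)$ and a function $g\in L^2(T)$, set
\[
\|b\|_\XX=\big\|\big(N_j^{\nu_1}\|b\|_{\ell_{p_1}(\Lambda_j)}\big)_j\big\|_{\ell_{q_1}},\qquad
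\|g\|_T=\big\|\big(M_m^{\nu_2}\|(\langle g,\tilde\psi_{m,\ell}\rangle)_\ell\|_{\ell_{p_2}}\big)_m\big\|_{\ell_{q_2}} .
\]
Up to bounded factors, these are the sequence norms used in \cite{BS}. For sufficiently regular wavelets they are equivalent to the usual Besov norms.

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $K$ and the $s_i,p_i,q_i$. They never depend on $\epsilon$ or on the envelope. We write $\DD=\{1,2,4,\dots\}$.

\section{Smoothness assumptions and least favourable configurations}\label{sec:smooth}

We call $\alpha_\lambda(t)=\langle f(t,\cdot),\psi_\lambda\rangle$, and also its index $\lambda$, a \emph{row}. Write $\alpha(t)=(\alpha_\lambda(t))_\lambda$. Dividing $f$, $\epsilon$ and the radii by $A_1$, we may take $A_1=1$.

\begin{definition}
An envelope is any family $\bA=(A_\lambda)_{\lambda\in\Lambda}$ of non-negative numbers. Its ball is
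\[
\bB(\bA)=\big\{f\in L^2(T\times\XX):\ \sup_t\|\alpha(t)\|_\XX\le1,\ \ \|\alpha_\lambda\|_T\le A_\lambda\text{ for all }\lambda\big\}.
\]
A relabelling of $\bA$ permutes its entries within each level. The union of the balls of all relabellings of $\bA$ is denoted by $\bB^+(\bA)$. The set of envelopes with $\sum_\lambda A_\lambda^2\le1$ is denoted by $\cA$.
\end{definition}

Taking $A_2=1$ in the definition of $\cA$ affects only constants. The risk of an estimator is $R(\hat f,f)=\EE\|\hat f-f\|_2^2$, and the minimax risk of a class $\mathcal F$ is $\risk(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}R(\hat f,f)$.

\medskip
For $a\ge0$, $n\in\DD$ and $c\ge1$, put $B=an^{-\nu_2}$ and
\[
\Phi(a,n,c)=\min\big\{B^2,\ B^{2-2\beta}(\epsilon^2\log(en))^\beta+\epsilon^2\log c\big\}.
\]
Informally, this is the energy that can be hidden in a row of radius $a$ which is active for a fraction $1/n$ of the time and may be any one of $c$ rows.

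\begin{definition}
A cell is a non-empty subset of one level $\Lambda_j$. A configuration is a finite family of disjoint cells $C$, each with numbers $x_C\ge0$ and $n_C\in\DD$. Its value is $\sum_Cx_C^2$. Put
\[
A_C^-=\min_{\lambda\in C}A_\lambda,\quad A_C^+=\max_{\lambda\in C}A_\lambda,\quad
P_j=\big\|(x_Cn_C^{-u_1})_{C\subset\Lambda_j}\big\|_{\ell_{p_1}},\quad H_j=\max_{C\subset\Lambda_j}x_Cn_C^{1/2},
\]
with $P_j=H_j=0$ on levels without cells. Let $V^\pm(\bA)$ be the supremum of the value subject to
\begin{gather}
x_C^2\le\Phi(A_C^\pm,n_C,|C|)\quad\text{for all }C,\label{c1}\\
\|(N_j^{\nu_1}P_j)_j\|_{\ell_{q_1}}\le1,\label{c2}\\
\|(N_j^{\nu_1}H_j)_j\|_{\ell_{q_1}}\le1.\label{c3}
\end{gather}
\end{definition}

If a configuration satisfies \eqref{c1}--\eqref{c3} up to constant factors, its value is $\lesssim V^\pm(\bA)$, because all the $x_C$ can be divided by a constant.

The function $\Phi$ is non-decreasing in $a$ and in $c$, and
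\begin{gather}
\Phi(a,n,c)\asymp\max_{k\in\DD}\min\big\{B^2k^{-2s_2},\ \epsilon^2(k\log(en)+\log c)\big\},\label{p1}\\
\Phi(a,n,c)\le2B^{2-2\beta}(\epsilon^2\log(enc))^\beta,\qquad \Phi(a,n,c)\le2\log^\beta(ec)\,\Phi(a,n,1),\label{p2}\\
\Phi(a,n,c)\lesssim\Phi(a,n',c)\quad\text{if }n'\le n.\label{p3}
\end{gather}
For $c=1$, the maximum in \eqref{p1} occurs near $k=\max\{1,(B^2/(\epsilon^2\log(en)))^{1-\beta}\}$. For general $c$, both sides have the order of $\Phi(a,n,1)+\min(B^2,\epsilon^2\log c)$. The bounds \eqref{p2} follow from $\min(B^2,y)\le B^{2-2\beta}y^\beta$ and $\log(enc)\le\log(en)\log(ec)$. Finally, \eqref{p3} holds because $\nu_2>0$.

We shall also use the following bounds, for $f\in\bB(\bA)$ and for configurations satisfying \eqref{c2} and \eqref{c3}:
\begin{equation}\label{tail}
\sum_{\lambda\in\Lambda_j}\|\alpha_\lambda\|_2^2\le N_j^{-2(\sigma_1-v_1)},\qquad
\sum_{C\subset\Lambda_j}x_C^2\le N_j^{-2(\sigma_1-v_1)} .
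\end{equation}
The first compares the $\ell_2$- and $\ell_{p_1}$-norms at each time. For $p_1\ge2$ the second follows in the same way from \eqref{c2}, since $x_C\le x_Cn_C^{-u_1}$. For $p_1<2$ it follows from the identity
\begin{equation}\label{id}
x^2=(xn^{-u_1})^{p_1}(xn^{1/2})^{2-p_1}.
\end{equation}

\section{Minimax lower bound for the $L^2$-risk}\label{sec:low}

\begin{theo}\label{th:low}
For all parameter values, every envelope $\bA$ and every $\epsilon$,
\[
\risk(\bB(\bA))\gtrsim V^-(\bA)\qquad\text{and}\qquad \risk(\bB^+(\bA))\gtrsim V^+(\bA).
\]
\end{theo}

We deduce this from a slightly more flexible statement, which is needed again when $\Delta=1$.

\begin{prop}\label{pr:prior}
Take finitely many disjoint cells. For each cell $C$, choose a temporal level, with $M_C$ positions say, and $k_C$ disjoint blocks of $n_C$ positions in it. Let $x_C\ge0$ satisfy
\begin{equation}\label{noise}
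x_C^2\le\epsilon^2\big(k_C\log(en_C)+\log|C|\big).
\end{equation}
Put $h_C=x_C(M_C/k_C)^{1/2}$ and
\[
\rho_j=\max\Big\{\big\|(h_Cn_C^{-1/p_1})_{C\subset\Lambda_j}\big\|_{\ell_{p_1}},\ \max_{C\subset\Lambda_j}h_C\Big\}.
\]
Let $\mathcal F$ consist of the functions with the following properties.
\begin{itemize}
\item[(i)] Rows outside the cells vanish, and each cell $C$ has at most one non-zero row. That row has at most one non-zero coefficient in each block, of modulus at most $x_Ck_C^{-1/2}$, and none elsewhere.
\item[(ii)] $\|\alpha(t)\|_{\ell_{p_1}(\Lambda_j)}\le\rho_j$ for all $t$ and $j$.
\end{itemize}
Then $\risk(\mathcal F)\gtrsim\sum_Cx_C^2$.
\end{prop}

\begin{proof}
Let $V=\sum_Cx_C^2$. In each cell choose a row uniformly at random. In each block of that row, place a spike $\pm x_Ck_C^{-1/2}$ at a uniform position with a fair sign. All choices are independent. The resulting coefficient vector $\xi$ has $\|\xi\|^2=V$.

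\smallskip\noindent\emph{Step 1: $\xi$ is sub-Gaussian.} We claim that
\begin{equation}\label{subg}
\EE e^{\langle w,\xi\rangle}\le e^{4\epsilon^2\|w\|^2}\quad\text{for all }w .
\end{equation}
By independence it suffices to treat one cell. If $x_C^2\le2\epsilon^2k_C\log(en_C)$, condition on the row and apply Lemma \ref{lem:cosh} to each block. Otherwise $x_C^2\le2\epsilon^2\log|C|$, by \eqref{noise}. The temporal pattern $\zeta$ of the spikes has norm $x_C$, has a symmetric law, and is independent of the row. Writing $w_\lambda$ for the part of $w$ in row $\lambda$, the left side of \eqref{subg} equals $\EE\,|C|^{-1}\sum_{\lambda\in C}\cosh\langle w_\lambda,\zeta\rangle$. Lemma \ref{lem:cosh} bounds this by $\exp(2x_C^2\|w\|^2/\log(e|C|))$, which proves the claim.

\smallskip\noindent\emph{Step 2: enforcing (ii).} Suppose that $p_1<\infty$. Associate with each spike its arc in \eqref{loc}. Consider a spike of a cell $C\subset\Lambda_j$, with arc $I$. Let $Z$ be the sum of $h_{C'}^{p_1}$ over the other cells $C'\subset\Lambda_j$ that satisfy $M_{C'}\le M_C$ and have a spike whose arc meets $I$. Given $I$, a cell $C'$ is counted with probability at most $K'/n_{C'}$. Hence $\EE Z\le K'\rho_j^{p_1}$. Delete, simultaneously, all spikes with $Z>16K'\rho_j^{p_1}$, and call the remaining vector $\xi'$. By Markov's inequality,
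\begin{equation}\label{prune}
\EE\|\xi-\xi'\|^2\le V/16 .
\end{equation}

Fix $t$ and $j$, and consider the cells of $\Lambda_j$ with a surviving spike whose arc contains $t$. Apply the survival condition to such a spike in a cell with the largest $M_C$. It shows that the sum of $h_C^{p_1}$ over all these cells is at most $(16K'+1)\rho_j^{p_1}$. By \eqref{loc}, the row of a cell $C$ is bounded by $KK'h_C$. So, with
\[
\tau=\big(KK'(16K'+1)\big)^{-1}\le1/12,
\]
the function with coefficients $\tau\xi'$ always belongs to $\mathcal F$. If $p_1=\infty$, the same holds with $\xi'=\xi$.

\smallskip\noindent\emph{Step 3: the Bayes risk.} Let the data $Y$ be generated from $\tau\xi'$. Given an estimator, divide its coefficient vector by $\tau$ and project the result onto the $\ell_2$-ball of radius $\sqrt V$. Call the projection $\hat\xi$. The Bayes risk of the estimator is at least $\tau^2\EE\|\hat\xi-\xi'\|^2$.

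Compare the law of $(\xi,Y)$ with the law under which $Y$ is pure noise, independent of $\xi$. The Kullback--Leibler divergence is $\tau^2\EE\|\xi'\|^2/(2\epsilon^2)\le\tau^2V/(2\epsilon^2)$. The inequality $\EE_PG\le\mathrm{KL}(P,Q)+\log\EE_Qe^G$ and \eqref{subg} give, for $z>0$,
\[
z\,\EE\langle\hat\xi,\xi\rangle\le\frac{\tau^2V}{2\epsilon^2}+4z^2\epsilon^2V .
\]
With $z=\tau/(2\epsilon^2)$ we get $\EE\langle\hat\xi,\xi\rangle\le3\tau V\le V/4$. Thus $\EE\langle\xi-\hat\xi,\xi\rangle\ge3V/4$, and the Cauchy--Schwarz inequality gives $(\EE\|\xi-\hat\xi\|^2)^{1/2}\ge3\sqrt V/4$. Together with \eqref{prune}, this yields $\EE\|\hat\xi-\xi'\|^2\ge V/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
Take a configuration satisfying \eqref{c1}--\eqref{c3}. After the $x_C$ are divided by a constant, \eqref{p1} provides $k_C\in\DD$ such that \eqref{noise} holds and $x_Ck_C^{s_2}n_C^{\nu_2}\le A_C^\pm$. Apply Proposition \ref{pr:prior} with $M_C=k_Cn_C$. Then $\rho_j=\max(P_j,H_j)$. If the constant is at least $2$, every $f\in\mathcal F$ satisfies the spatial constraint. The non-zero row of a cell $C$ satisfies
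\[
\|\alpha_\lambda\|_T\le x_Ck_C^{u_2}M_C^{\nu_2}=x_Ck_C^{s_2}n_C^{\nu_2}\le A_C^\pm .
\]
With the minus sign, this gives $\mathcal F\subset\bB(\bA)$. With the plus sign, exchange in each cell the radius of the non-zero row with the largest radius in the cell. This gives $\mathcal F\subset\bB^+(\bA)$.
\end{proof}

\section{Minimax upper bound for the $L^2$-risk}\label{sec:up}

\subsection{The sequence space model}

In the basis $\tilde\psi_{m,\ell}\otimes\psi_\lambda$, model \eqref{model} reads $y_{\lambda,m,\ell}=\theta_{\lambda,m,\ell}+\epsilon z_{\lambda,m,\ell}$, with independent standard Gaussian errors. We write $\theta_{\lambda,m}=(\theta_{\lambda,m,\ell})_\ell$.

We use the following result (\cite[Theorem 2]{BM}, \cite[Theorem 4.2]{Ma}). Consider a countable collection of finite sets $S$ of coordinates, with weights $w_S\ge0$ such that $\Sigma=\sum_Se^{-w_S}<\infty$. Suppose that $\mathrm{pen}(S)\ge K_0\epsilon^2(\sqrt{|S|}+\sqrt{2w_S})^2$ for some $K_0>1$. Then $\mathrm{pen}(S)-\sum_{i\in S}y_i^2$ has a minimizer $\hat S$ almost surely, and $\hat\theta_i=y_i\mathbf 1\{i\in\hat S\}$ satisfies
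\begin{equation}\label{BM}
\EE\|\hat\theta-\theta\|^2\le K_1\Big[\inf_S\Big\{\sum_{i\notin S}\theta_i^2+\mathrm{pen}(S)\Big\}+(1+\Sigma)\epsilon^2\Big],
\end{equation}
where $K_1$ depends only on $K_0$.

Partition each level $\Lambda_j$ into \emph{groups} $\Gamma$. Let $\chi(k,M)=k\log(eM/k)$, with $\chi(0,M)=0$; this is increasing in $k\le M$. For a finite set $S$ of triples $(\lambda,m,\ell)$, let $k_\Gamma$ be the number of rows of $\Gamma$ that occur in $S$, and let $k_{\lambda,m}$ be the number of elements of $S$ with given $(\lambda,m)$. Define
\begin{equation}\label{pen}
\chi(S)=\sum_\Gamma\chi(k_\Gamma,|\Gamma|)+\sum_{\lambda,m}\chi(k_{\lambda,m},M_m),\qquad \mathrm{pen}(S)=16\epsilon^2\chi(S).
\end{equation}
Take $w_S=4\chi(S)$. The condition on the penalty holds because $|S|\le\chi(S)$ and $(1+\sqrt8)^2<16$.

For $k\ge1$ we have $\binom Mk\le e^{\chi(k,M)}$ and $\chi(k,M)\ge\max(k,\log(eM))$. Hence
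\[
\sum_{k=1}^M\binom Mke^{-4\chi(k,M)}\le\frac1{eM}\sum_{k\ge1}e^{-2k}\le\frac1{16M}.
\]
Since $\sum_m1/M_m=3$, the non-empty patterns in one row have total weight at most $e^{3/16}-1<1$. It follows that
\begin{equation}\label{kraft}
\Sigma\le\prod_\Gamma\Big(1+\frac1{16|\Gamma|}\Big).
\end{equation}

To bound the infimum in \eqref{BM}, define for $b\in\RR^M$, with ordered moduli $b_{(1)}\ge\dots\ge b_{(M)}$,
\[
\Psi(b)=\sum_{i=1}^M\min\{b_{(i)}^2,\ \epsilon^2\log(eM/i)\}.
\]
Select the $k$ largest entries, where $k$ is the last index with $b_{(k)}^2>\epsilon^2\log(eM/k)$, or $k=0$ if there is none. Then $\sum_{i>k}b_{(i)}^2+\epsilon^2\chi(k,M)\le\Psi(b)$. Apply this rule to each $\theta_{\lambda,m}$, and in each group to the vector $(\|\alpha_\lambda\|_2)_{\lambda\in\Gamma}$. Let $S$ consist of the selected coefficients in the selected rows. It is finite, since selected entries exceed $\epsilon$.

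If $\|\alpha_\lambda\|_2$ is the $i$-th largest row norm in its group $\Gamma$, with ties broken arbitrarily, put $c_\lambda=\lfloor(|\Gamma|/i)^{1/2}\rfloor$. Then
\begin{equation}\label{sizes}
\log(e|\Gamma|/i)\le3\log(ec_\lambda),\qquad c_\lambda\le\lfloor|\Gamma|^{1/2}\rfloor,\qquad\sum_{\lambda\in\Gamma}c_\lambda\le2|\Gamma| .
\end{equation}
The set $S$ just constructed therefore shows that
\begin{equation}\label{oracle}
\inf_S\Big\{\sum_{i\notin S}\theta_i^2+\mathrm{pen}(S)\Big\}\lesssim\sum_\lambda\Psi_\lambda,\qquad
\Psi_\lambda=\min\{\|\alpha_\lambda\|_2^2,\epsilon^2\log(ec_\lambda)\}+\sum_m\Psi(\theta_{\lambda,m}).
\end{equation}
The bounds \eqref{BM}, \eqref{kraft} and \eqref{oracle} may also be applied to one spatial level at a time.

\begin{prop}\label{pr:conv}
Let $q_1\ge p'$ and $f\in\bB(\bA)$, and fix a sign $\pm$. Suppose that each row $\lambda$ is assigned a cell $C_\lambda$ in its own level, with $|C_\lambda|=c_\lambda$ and $A^\pm_{C_\lambda}\ge A_\lambda$. Suppose also that the rows split into at most eight families, within each of which the cells are disjoint. Then $\sum_\lambda\Psi_\lambda\lesssim V^\pm(\bA)$.
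\end{prop}

\begin{proof}
Let $b_\lambda=\|\alpha_\lambda\|_{L^{p'}(T)}$. Since $p'\le\min(p_1,q_1)$, Minkowski's integral inequality gives
\[
\|b\|_\XX^{p'}\le\int_T\|\alpha(t)\|_\XX^{p'}\,dt\le1.
\]
By Lemma \ref{lem:row}, there are $x_\lambda\ge0$ and $n_\lambda\in\DD$, with $n_\lambda=1$ if $p_1\ge2$, such that
\[
\Psi_\lambda\lesssim x_\lambda^2,\qquad x_\lambda^2\le\Phi(A_\lambda,n_\lambda,c_\lambda),\qquad x_\lambda n_\lambda^{-u_1}\le b_\lambda .
\]
Attach $(x_\lambda,n_\lambda)$ to $C_\lambda$. Each family, restricted to finitely many levels, is then a configuration satisfying \eqref{c1} and \eqref{c2}. If $p_1\ge2$, then $H_j\le P_j$, so \eqref{c3} holds too and the proof is complete.

Let $p_1<2$. Fix $H>0$ and let $\mathcal J=\{j:N_j^{\nu_1}H\le1\}$. Restrict one family to these levels. If its value exceeds $H^2$, scale the $x_C$ down so that the value equals $H^2$. In every cell with $x_Cn_C^{1/2}>H$, replace $n_C$ by the largest $n\in\DD$ with $x_Cn^{1/2}\le H$. Such an $n$ exists because $x_C\le H$. By \eqref{p3}, condition \eqref{c1} still holds up to a constant.

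For a modified cell, $x_Cn^{1/2}>H/\sqrt2$, so \eqref{id} gives $(x_Cn^{-u_1})^{p_1}\le2x_C^2H^{p_1-2}$. Thus $P_j$ increases by at most $2H$, and now $H_j\le H$. Since $\sum_{j\in\mathcal J}N_j^{\nu_1}H\lesssim1$, conditions \eqref{c2} and \eqref{c3} hold up to constants. Summing over the families, we obtain
\[
\min\Big\{H^2,\ \sum_{j\in\mathcal J}\sum_{\lambda\in\Lambda_j}\Psi_\lambda\Big\}\le K_2V^\pm(\bA),
\]
with $K_2$ independent of $H$. If $H^2>K_2V^\pm(\bA)$, the double sum is therefore at most $K_2V^\pm(\bA)$. The levels outside $\mathcal J$ contribute $\lesssim H^2$, by \eqref{tail} and $\Psi_\lambda\le2\|\alpha_\lambda\|_2^2$. Now let $H^2$ decrease to $K_2V^\pm(\bA)$.
\end{proof}

\subsection{Non-adaptive estimator}

Suppose that the envelope is known. Order the rows of $\Lambda_j$ by decreasing $A_\lambda$. For $i\ge0$, let the group $\Gamma_{j,i}$ consist of the rows whose rank lies in $[2^i,2^{i+1})$. Only the last non-empty group can have fewer than $2^i$ rows. On each level with $N_j^{\sigma_1-v_1}\le1/\epsilon$, use the penalty \eqref{pen} with these groups. Estimate the other levels by zero, and call the result $\hat f^{\bA}$.

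\begin{theo}\label{th:known}
If $q_1\ge\min(p_1,2)$, then for every envelope $\bA$ and every $\epsilon$,
\[
V^-(\bA)\lesssim\risk(\bB(\bA))\le\sup_{f\in\bB(\bA)}R(\hat f^{\bA},f)\lesssim V^-(\bA)+\epsilon^2\cL .
\]
\end{theo}

\begin{proof}
Only the last inequality needs proof. In each level $\sum_\Gamma1/|\Gamma|\le3$, so $\Sigma\lesssim1$ by \eqref{kraft}. There are $O(\cL)$ estimated levels, and the others contribute $O(\epsilon^2)$ by \eqref{tail}. By \eqref{BM} and \eqref{oracle}, the risk is $\lesssim\sum_\lambda\Psi_\lambda+\epsilon^2\cL$.

It remains to construct the cells of Proposition \ref{pr:conv}. Let $i\ge1$. By \eqref{sizes}, the numbers $c_\lambda$, $\lambda\in\Gamma_{j,i}$, are at most $2^{i-1}$ and have sum at most $2^{i+1}$. Put them into batches in turn, opening a new batch whenever the sum would exceed $2^{i-1}$. Two consecutive batches have sum larger than $2^{i-1}$, so there are at most seven batches. To the rows of one batch assign disjoint subsets $C_\lambda$ of the preceding group $\Gamma_{j,i-1}$, with $|C_\lambda|=c_\lambda$. The ordering gives $A^-_{C_\lambda}\ge A_\lambda$.

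The first batches of all groups form one family, the second batches another, and so on. The rows of the singleton groups $\Gamma_{j,0}$ form an eighth family, with $C_\lambda=\{\lambda\}$.
\end{proof}

For a fixed non-zero envelope, a single cell shows that $\liminf_{\epsilon\to0}\epsilon^{-2\beta}V^-(\bA)>0$. The remainder terms in Theorems \ref{th:known} and \ref{th:ad} are therefore negligible.

\subsection{Adaptive estimation}

Now take each whole level $\Lambda_j$ as one group. Let $\fad$ be the estimator obtained from the penalty \eqref{pen} by minimizing over all finite sets $S$. It uses no smoothness parameter and no radius.

\begin{theo}\label{th:ad}
If $q_1\ge\min(p_1,2)$, then for every envelope $\bA$ and every $\epsilon$,
\[
V^+(\bA)\lesssim\risk(\bB^+(\bA))\le\sup_{f\in\bB^+(\bA)}R(\fad,f)\lesssim V^+(\bA)+\epsilon^2 .
\]
\end{theo}

\begin{proof}
The first inequality is Theorem \ref{th:low}. For the last, $V^+$ is invariant under relabelling, so we may assume $f\in\bB(\bA)$. Since $\sum_j1/N_j\le3$, the bounds \eqref{BM}, \eqref{kraft} and \eqref{oracle} give $R(\fad,f)\lesssim\sum_\lambda\Psi_\lambda+\epsilon^2$.

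As in the previous proof, split $\Lambda_j$ into at most seven batches, each with $\sum c_\lambda\le N_j$. Within a batch we can choose disjoint sets $C_\lambda\subset\Lambda_j$ of size $c_\lambda$ with $\lambda\in C_\lambda$. Then $A^+_{C_\lambda}\ge A_\lambda$, and Proposition \ref{pr:conv} applies.
\end{proof}

The constants do not depend on the envelope. Hence $\fad$ is rate-optimal over the union of the balls of any family of non-zero envelopes that is closed under relabelling. In particular, it is rate-optimal over every non-trivial ball whose envelope is constant on each level.

\section{Explicit rates of convergence}\label{sec:rates}

We first bound the value of the cells that share the same $n_C$.

\begin{lemma}\label{lem:sum}
Fix $\delta>0$, $n\in\DD$ and $\omega\in\{\beta,1\}$. Put $N(n)=(n^{v_1}/\delta)^{1/\sigma_1}$ and $z_j=N_j/N(n)$. Suppose that a configuration satisfies \eqref{c2}, has $n_C=n$ for all $C$, and obeys
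\[
x_C^2\le D\delta^2z_j^\omega N_j^{-1}\log(e|C|)\qquad(C\subset\Lambda_j)
\]
with $D\lesssim1$. Then its value is $\lesssim\delta^2D^{\iota}$, where $\iota>0$ depends only on the parameters.
\end{lemma}

\begin{proof}
Let $E_j=\delta^{-2}\sum_{C\subset\Lambda_j}x_C^2$. Since $\log(e|C|)\le|C|$, we have $E_j\le Dz_j^\omega$. If $p_1\ge2$, then also $E_j\le z_j^{-2\sigma_1}$ by \eqref{tail}. Summing two geometric series gives $\sum_jE_j\lesssim D^{2\sigma_1/(2\sigma_1+\omega)}$.

Let $p_1<2$. The levels with $z_j\le1$ contribute $\lesssim D$. Suppose that $z=z_j>1$. Since $\log(ec)/c$ decreases for $c\ge1$, the cells with $|C|>z^2$ contribute at most $Dz^{\omega-2}\log(ez^2)$ to $E_j$. For the other cells, \eqref{c2} gives
\[
\sum_Cx_C^{p_1}\le(n^{u_1}N_j^{-\nu_1})^{p_1}=(\delta z^{-\sigma_1}N_j^{u_1})^{p_1}.
\]
Multiply by $\max_Cx_C^{2-p_1}$ and use $2-p_1=2p_1u_1$. These cells contribute at most
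\[
(D\log(ez^2))^{p_1u_1}z^{-p_1(\sigma_1-\omega u_1)}
\]
to $E_j$. Both bounds are summable over $j$, because $\sigma_1-\omega u_1\ge\nu_1>0$.
\end{proof}

\subsection{The least favourable envelope}

\begin{theo}\label{th:rates}
Let $r_\epsilon$ be given by \eqref{rate}. For all parameter values and all sufficiently small $\epsilon$,
\[
\sup_{\bA\in\cA}\risk(\bB(\bA))\asymp\sup_{\bA\in\cA}\ \sup_{f\in\bB(\bA)}R(\fad,f)\asymp r_\epsilon .
\]
For each fixed $\bA\in\cA$, moreover, $\sup_{f\in\bB(\bA)}R(\fad,f)=o(r_\epsilon)$.
\end{theo}

\begin{proof}
Since $v_i<\sigma_i$, the case $\Delta\ge1$ occurs only when $p_1,p_2<2$. Put $\delta^2=r_\epsilon$, let $N(n)$ be as in Lemma \ref{lem:sum}, and set
\begin{gather*}
k(n)=(\delta n^{\nu_2})^{-1/\sigma_2},\\
D(n)=\epsilon^2\delta^{-2}N(n)k(n)\log(en)=\epsilon^2\delta^{-2-1/\sigma}\,n^{v_1/\sigma_1+u_2/\sigma_2-1}\log(en).
\end{gather*}
If $\Delta<1$, let $n_*=1$. If $\Delta>1$, let $n_*$ be the largest element of $\DD$ not exceeding $\delta^{-1/\max(\nu_1,\nu_2)}$. In both cases
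\begin{equation}\label{star}
D(n_*)\asymp1,\qquad k(n_*)\ge1,\qquad N(n_*)\ge n_* .
\end{equation}

\smallskip\noindent\emph{Lower bound for $\Delta\ne1$.} Take a level with $N_j\asymp N(n_*)$. Let $A_\lambda=N_j^{-1/2}$ on it and $A_\lambda=0$ elsewhere. Use all singletons of that level as cells, with $x_C=\delta N_j^{-1/2}$ and $n_C=n_*$. By \eqref{star} and \eqref{p1} with $k\asymp k(n_*)$, condition \eqref{c1} holds up to a constant. Also
\[
N_j^{\nu_1}P_j=\delta N_j^{\sigma_1}n_*^{-u_1}\asymp1,\qquad H_j=(n_*/N_j)^{1/p_1}P_j\lesssim P_j .
\]
The value is $\delta^2$, and Theorem \ref{th:low} applies. (For $\Delta<1$ this is essentially the hypercube of \cite{BS}, with an envelope that depends on $\epsilon$.)

\smallskip\noindent\emph{Lower bound for $\Delta=1$.} Put $\bar q=\max(p_1,q_1)$ and $n_0=\delta^{-1/(4\max(\nu_1,\nu_2))}$. Since $u_1>0$, we can choose $Q\in\DD$ with $Q\asymp\cL$, distinct levels $j_1,\dots,j_Q$, and numbers $n_i\in\DD\cap[n_0,n_0^2]$ such that
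\[
N_{j_i}\asymp N(n_i)\cL^{\kappa-1}.
\]
For small $\epsilon$ we have $N_{j_i}\ge n_i$ and $k(n_i)\ge1$. Choose $k_i\in\DD$ with $k_i\asymp k(n_i)$. Let $A_\lambda=(QN_{j_i})^{-1/2}$ on level $j_i$ and $A_\lambda=0$ on the remaining levels, so that $\bA\in\cA$.

Apply Proposition \ref{pr:prior} to all singletons in these levels. On level $j_i$ take $M_C=k_in_i$, $k_C=k_i$ and $x_C=c_0\delta(QN_{j_i})^{-1/2}$, where $c_0$ is a small constant. The value is $c_0^2\delta^2$. Since $N_{j_i}k_i\asymp\delta^{-1/\sigma}\cL^{\kappa-1}$,
\begin{equation}\label{crit}
x_C^2/k_i\asymp c_0^2\epsilon^2\cL,\qquad x_Ck_i^{s_2}n_i^{\nu_2}\asymp c_0A_\lambda,\qquad
N_{j_i}^{\nu_1+1/p_1}x_Cn_i^{-u_1}\asymp c_0Q^{-1/\bar q}.
\end{equation}
The second relation gives the temporal constraints. The first gives \eqref{noise}, provided that the logarithm of the block length is $\gtrsim\cL$. This holds for both of the following choices.

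If $q_1\ge p_1$, use blocks of length $n_i$. The third relation and $N_{j_i}\ge n_i$ give $N_{j_i}^{\nu_1}\rho_{j_i}\lesssim c_0Q^{-1/q_1}$, so the spatial constraint holds.

If $q_1<p_1$, let the levels be active at different times. On level $j_i$ use blocks of length $n_i/(2Q)$ that fill the positions $\ell$ with
\[
(i-1)/Q\le\ell/M_C<(i-\tfrac12)/Q .
\]
This multiplies $\rho_{j_i}$ by at most $(2Q)^{1/p_1}$, so \eqref{crit} gives $N_{j_i}^{\nu_1}\rho_{j_i}\lesssim c_0$. Since $n_0/Q\to\infty$, arcs used by different levels are disjoint for small $\epsilon$. At most one level is then non-zero at any time, and the spatial constraint holds again. In both cases $\risk(\bB(\bA))\gtrsim\delta^2$.

\smallskip
For the upper bounds, replace $q_1$ by $\max(q_1,p')$. This enlarges the balls and leaves $r_\epsilon$ unchanged. By Theorem \ref{th:ad}, it suffices to bound $V^+(\bA)$. Assume that $\sum_\lambda A_\lambda^2\le\eta^2$ with $0<\eta\le1$. Take a configuration satisfying \eqref{c1}--\eqref{c3} and write $a_C=A_C^+$, so that $\sum_Ca_C^2\le\eta^2$.

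\smallskip\noindent\emph{Upper bound for $\Delta\ne1$.} In this step, compute $\delta$, $N(n)$, $k(n)$, $D(n)$ and $n_*$ with $\epsilon'=\epsilon\eta^{1/(2s_2)}$ in place of $\epsilon$. The cells with $x_C\le\delta a_C/\eta$ have total value at most $\delta^2$, and we remove them. For a remaining cell with $n_C=n$, substitute $a_C<\eta x_C/\delta$ into $x_C\le a_Cn^{-\nu_2}$ and into \eqref{p2}. Since $(2-2\beta)/\beta=1/s_2$, we get
\begin{equation}\label{rem}
n<\delta^{-1/\nu_2},\qquad x_C^2\lesssim\epsilon'^2k(n)\log(en)\log(e|C|)=D(n)\delta^2N(n)^{-1}\log(e|C|).
\end{equation}
The second bound has the form required by Lemma \ref{lem:sum}, with $\omega=1$.

If $\Delta<1$, then $D(n)\lesssim n^{\Delta-1}\log(en)$, and summing the lemma over $n\in\DD$ gives a value $\lesssim\delta^2$. If $\Delta>1$, the same argument handles the cells with $n\le n_*$, because there $D(n)\lesssim(n/n_*)^{\Delta-1}$. By \eqref{rem}, cells with $n>n_*$ remain only if $\nu_1>\nu_2$, and then $n_*\asymp\delta^{-1/\nu_1}$. Those in levels with $N_j>n_*$ have value $\lesssim\delta^2$ by \eqref{tail}. By \eqref{rem} and \eqref{star}, the rest have value
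\[
\lesssim n_*\sum_{n\in\DD,\ n>n_*}\epsilon'^2k(n)\log(en)\lesssim D(n_*)\delta^2\lesssim\delta^2 .
\]
We conclude that
\begin{equation}\label{eta1}
V^+(\bA)\lesssim r_{\epsilon'} .
\end{equation}

\smallskip\noindent\emph{Upper bound for $\Delta=1$.} Now $q_1=\bar q$. Remove the levels with $N_j^{\nu_1}>1/\epsilon$ and the cells with $n_C^{\nu_2}>1/\epsilon$. Their value is $\lesssim\epsilon^2$, by \eqref{tail} and \eqref{c1}. There remain $O(\cL)$ levels, and \eqref{p2} gives
\[
x_C^{1+2s_2}\lesssim(\epsilon^2\cL)^{s_2}a_Cn_C^{-\nu_2}.
\]
Put $b_C=x_Cn_C^{-u_1}$, $\gamma_i=\sigma/\sigma_i$ and $p_0=2/(2\sigma+1)$. Then $\gamma_1+\gamma_2=1$, and $\Delta=1$ means $\gamma_1u_1=\gamma_2\nu_2$. Raise the last display to the power $\gamma_2$ and multiply by $x_C^{\gamma_1}$. The powers of $n_C$ cancel, and we obtain
\[
x_C^2\lesssim(\epsilon^2\cL)^{\sigma p_0}\big(b_C^{\gamma_1}a_C^{\gamma_2}\big)^{p_0}.
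\]
We have $\kappa\ge\nu_1/\sigma_1>0$ and
\[
\frac1{p_0}=\frac{\gamma_1}{p_1}+\frac{\gamma_2}2+\gamma_1\nu_1=\frac{\gamma_1}{\bar q}+\frac{\gamma_2}2+\sigma\kappa .
\]
By the first identity and H\"older's inequality over the at most $N_j$ cells of level $j$,
\[
\big\|(b_C^{\gamma_1}a_C^{\gamma_2})_{C\subset\Lambda_j}\big\|_{\ell_{p_0}}\le(N_j^{\nu_1}P_j)^{\gamma_1}\|\bA\|_{\ell_2(\Lambda_j)}^{\gamma_2}.
\]
By the second identity, \eqref{c2} and H\"older's inequality over the levels, the $\ell_{p_0}$-(quasi)norm over all cells is $\lesssim\eta^{\gamma_2}\cL^{\sigma\kappa}$. Hence
\begin{equation}\label{eta2}
V^+(\bA)\lesssim\eta^{\gamma_2p_0}r_\epsilon+\epsilon^2 .
\end{equation}
Taking $\eta=1$ in \eqref{eta1} and \eqref{eta2} proves the first assertion.

\smallskip\noindent\emph{A fixed envelope.} Given $\eta$, split $\bA$ into its part $\bA'$ on finitely many levels and its part $\bA''$ on the other levels, with $\|\bA''\|_{\ell_2}\le\eta$. Then $V^+(\bA)\le V^+(\bA')+V^+(\bA'')$. By \eqref{p2}, $V^+(\bA')=O(\epsilon^{2\beta})$ with a constant depending on $\bA'$. This is $o(r_\epsilon)$, because $\sigma<s_2$. By \eqref{eta1} or \eqref{eta2}, $\limsup_{\epsilon\to0}V^+(\bA'')/r_\epsilon$ is at most a constant times a positive power of $\eta$. Let $\eta\to0$.
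\end{proof}

For $p_1=p_2=1$, $s_1=d$ and $s_2=1$, a case included in \cite{BS}, the theorem gives $r_\epsilon=\epsilon\cL^{5/4-1/(2q_1)}$. No estimator attains the rate $\epsilon$ stated there uniformly over the envelopes. For $d=1$, $p_1=p_2=1$ and $s_1=s_2=3/4$, we get $r_\epsilon=(\epsilon^2\cL)^{1/3}$, whereas the first line of \eqref{rate} would give $(\epsilon^2)^{3/7}$.

\subsection{Regular envelopes}

\begin{theo}\label{th:reg}
Let $\Delta<1$ and let $q_1,q_2$ be arbitrary. Suppose that $A_\lambda=a_jN_j^{-1/2}$ on $\Lambda_j$, where $(a_j)$ is positive and non-increasing. Put
\[
U=\sum_{j\ge-1}\min\big\{N_j^{-2\sigma_1},\ a_j^2,\ a_j^{2-2\beta}(\epsilon^2N_j)^\beta\big\}.
\]
Then
\[
U\lesssim\risk(\bB(\bA))\le\sup_{f\in\bB(\bA)}R(\fad,f)\lesssim U+\epsilon^2 .
\]
\end{theo}

\begin{proof}
Let $G_j=N_j\Phi(a_jN_j^{-1/2},1,1)$. The $j$-th term of $U$ is $U_j=\min(N_j^{-2\sigma_1},G_j)$.

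For a large constant $K_3$, the levels with $N_j^{2\sigma_1}U>K_3$ contribute at most $U/2$ to this sum. On the other levels use all singletons, with $n_C=1$ and $x_C^2=U_j/N_j$. Then \eqref{c1} holds and $H_j\le P_j$. Also $N_j^{\nu_1}P_j\le N_j^{\sigma_1}U^{1/2}$, and the sum of these terms over the levels used is $\lesssim1$. Theorem \ref{th:low} gives the lower bound.

For the upper bound we may take $q_1=\infty$ and bound $V^+(\bA)$. Put $\delta^2=U$, and let $J$ be the first level with $N_J^{-\sigma_1}\le\delta$. If $J=-1$, then $V^+(\bA)\lesssim1\le U$ by \eqref{tail}. Assume that $J\ge0$. By \eqref{p2}, a cell $C\subset\Lambda_j$ with $n_C=n$ satisfies
\[
x_C^2\lesssim G_jN_j^{-1}n^{-\beta\nu_2/\sigma_2}\log(en)\log(e|C|).
\]
For $j<J$ we have $N_j^{-2\sigma_1}>U\ge U_j$, so $G_j=U_j$. These levels therefore contribute $\lesssim U$. For $j\ge J$, monotonicity of $(a_j)$ gives
\[
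G_j\le G_{J-1}(N_j/N_{J-1})^\beta\lesssim\delta^2(N_j\delta^{1/\sigma_1})^\beta=\delta^2z_j^\beta n^{\beta v_1/\sigma_1}.
\]
So Lemma \ref{lem:sum} applies to these cells with $\omega=\beta$ and $D\asymp n^{\beta(\Delta-1)}\log(en)$. Summing over $n\in\DD$ gives $V^+(\bA)\lesssim U$.
\end{proof}

For example, let $a_j=N_j^{-\gamma}$ with $0<\gamma<\min(\sigma_1,\sigma_2)$. The terms of $U$ increase and then decrease geometrically, and the minimax rate is
\[
\epsilon^{4\sigma_\gamma/(2\sigma_\gamma+1)},\qquad\text{where}\qquad\frac1{\sigma_\gamma}=\frac1\sigma-\frac\gamma{\sigma_1\sigma_2}.
\]
This is faster, by a power of $\epsilon$, than the bound in \cite{BS}.

\subsection{The price of an unknown envelope}

\begin{theo}\label{th:price}
If $q_1\ge\min(p_1,2)$, then for all sufficiently small $\epsilon$,
\[
\inf_{\hat f}\ \sup_{\bA\in\cA}\ \frac{\sup_{f\in\bB(\bA)}R(\hat f,f)}{\risk(\bB(\bA))+\epsilon^2}\asymp\cL^{2s_2/(2s_2+1)},
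\]
and $\fad$ attains this order.
\end{theo}

\begin{proof}
From a configuration for $V^+(\bA)$, remove the levels with $N_j^{\sigma_1-v_1}>1/\epsilon$. Their value is $\lesssim\epsilon^2$ by \eqref{tail}. The remaining cells have $\log(e|C|)\lesssim\cL$. Replace each of them by a singleton on which its largest radius is attained. By \eqref{p2}, condition \eqref{c1} is restored on dividing $x_C^2$ by a constant times $\cL^\beta$. Hence $V^+(\bA)\lesssim\cL^\beta V^-(\bA)+\epsilon^2$. The upper bound follows from Theorems \ref{th:low} and \ref{th:ad}.

Conversely, take a level with $N_j\asymp\epsilon^{-1/(2\nu_1+2)}$ and put $b=\lfloor N_j^{1/2}\rfloor$. Let $A_\lambda=\epsilon\sqrt\cL$ on $b$ rows of that level, and $A_\lambda=0$ elsewhere. Then $\bA\in\cA$ for small $\epsilon$. Choose $b$ disjoint cells of size $b$, each containing one of these rows, with $n_C=1$ and $x_C=\epsilon\sqrt\cL$. Since $\log b\asymp\cL$ and $N_j^{\nu_1+1}\epsilon\sqrt\cL\to0$, we get $V^+(\bA)\gtrsim b\epsilon^2\cL$. By Theorem \ref{th:low}, every estimator has maximal risk $\gtrsim b\epsilon^2\cL$ on the ball of some relabelling of $\bA$.

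On the other hand, only cells contained in the $b$ chosen rows contribute to $V^-(\bA)$. By \eqref{p2} and \eqref{p3},
\[
V^-(\bA)\lesssim b\,\Phi(\epsilon\sqrt\cL,1,1)\le b\epsilon^2\cL^{1-\beta}.
\]
Since $b\ge\cL$ for small $\epsilon$, Theorem \ref{th:known} shows that the ball of every relabelling has minimax risk $\lesssim b\epsilon^2\cL^{1-\beta}$. The ratio is therefore $\gtrsim\cL^\beta$.
\end{proof}

The exponent is the same as in Lepski's price for adaptation at a point \cite{Le90}. Here it arises under integrated loss, and even when all the smoothness parameters are known.

\section{Concluding remarks}\label{sec:conc}

The rate $\epsilon^{4\sigma/(2\sigma+1)}$ of \cite{BS} is attainable uniformly over square-summable envelopes if and only if $\Delta<1$. In that range it is not the minimax rate of any fixed ball. For $\Delta\ge1$, the least favourable signals are sparse in both space and time. The index $q_2$ never affects the order of the risks computed here, and $q_1$ affects $r_\epsilon$ only when $\Delta=1$.

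\medskip\noindent[{\tt Small $q_1$}] Theorems \ref{th:low}, \ref{th:rates} and \ref{th:reg} hold for all $q_1$. Theorems \ref{th:known}, \ref{th:ad} and \ref{th:price} are proved only for $q_1\ge\min(p_1,2)$, which includes $q_1=p_1$ and $q_1=\infty$. For smaller $q_1$, the upper bounds of Theorems \ref{th:known} and \ref{th:ad} hold by inclusion, with $V^\pm$ computed at $q_1=\min(p_1,2)$. We do not claim that they are sharp for every envelope.

\medskip\noindent[{\tt Constants}] All our results concern orders of magnitude. The exact asymptotic constants remain open, and the factor $16$ in \eqref{pen} has not been tuned for practical use.

\section{Appendix}

\subsection{Wavelet approximation of a single row}

\begin{lemma}\label{lem:row}
Let $g\in L^2(T)$ have coefficient vectors $\theta_m=(\langle g,\tilde\psi_{m,\ell}\rangle)_\ell$. Suppose that $\|g\|_T\le a$ and $\|g\|_{L^{p'}(T)}\le b$. Then, for $c\ge1$,
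\[
\min\{\|g\|_2^2,\epsilon^2\log(ec)\}+\sum_m\Psi(\theta_m)\lesssim\max_n\min\{b^2n^{2v_1},\Phi(a,n,c)\}.
\]
The maximum is over $n\in\DD$ if $p_1<2$, and only $n=1$ is used if $p_1\ge2$.
\end{lemma}

\begin{proof}
We may assume $a,b>0$. By \eqref{loc}, H\"older's inequality and the bounded overlap of the arcs, $\|\theta_m\|_{\ell_{p'}}\lesssim bM_m^{v_1}$. Also $\|\theta_m\|_{\ell_{p_2}}\le aM_m^{-\nu_2}$. So if $M_m=kn$ with $k,n\in\DD$, the $k$-th largest modulus $\theta_{m,(k)}$ satisfies
\[
k\,\theta_{m,(k)}^2\lesssim\min\{b^2n^{2v_1},\ a^2k^{-2s_2}n^{-2\nu_2}\}.
\]
We treat two choices of $(E,F,G)$ together:
\begin{align*}
E&=\|g\|_2^2, & F(k,n)&=a^2k^{-2s_2}n^{-2\nu_2}, & G(n)&=a^2n^{-2\nu_2};\\
E&=\textstyle\sum_m\Psi(\theta_m), & F(k,n)&=\min\{a^2k^{-2s_2}n^{-2\nu_2},\epsilon^2k\log(en)\}, & G(n)&=\Phi(a,n,1).
\end{align*}
Grouping the ranks in $[k,2k)$ gives, in both cases,
\begin{equation}\label{rowsum}
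E\lesssim\sum_{k,n\in\DD}\min\{b^2n^{2v_1},F(k,n)\}.
\end{equation}
For each fixed $\eta\in(0,1]$, geometric summation gives $\sum_kF(k,n)^\eta\lesssim G(n)^\eta$. Furthermore,
\begin{equation}\label{Gdec}
(n/n')^{2\nu_2}G(n)\le G(n')\lesssim(n/n')^{\nu_2(1-\beta)}G(n)\qquad(n\le n').
\end{equation}

Let $U=\max_n\min\{b^2n^{2v_1},G(n)\}$, with the range of $n$ as in the statement. We claim that $E\lesssim U$. If $p_1\ge2$, this follows from $E\le\|g\|_2^2\le b^2$ and $E\lesssim\sum_nG(n)\lesssim G(1)$.

If $p_1<2$, let $n_0$ be the smallest $n\in\DD$ with $b^2n^{2v_1}>U$. Then $G(n_0)\le U$, so by \eqref{Gdec} the terms of \eqref{rowsum} with $n\ge n_0$ have sum $\lesssim U$. For $n<n_0$,
\[
b^2n^{2v_1}\le U(2n/n_0)^{2v_1},\qquad G(n)\le U(n_0/n)^{2\nu_2}.
\]
Choose $\eta>0$ with $\eta\nu_2<(1-\eta)v_1$, and bound the minimum in \eqref{rowsum} by $(b^2n^{2v_1})^{1-\eta}F(k,n)^\eta$. Summing over $k$ and then over $n<n_0$ again gives $\lesssim U$. This proves the claim.

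The lemma follows from the two cases of the claim, because both $\min\{a^2n^{-2\nu_2},\epsilon^2\log(ec)\}$ and $\Phi(a,n,1)$ are at most $\Phi(a,n,c)$.
\end{proof}

\subsection{An exponential inequality}

\begin{lemma}\label{lem:cosh}
For every integer $n\ge1$ and every $w\in\RR^n$,
\[
\frac1n\sum_{i=1}^n\cosh w_i\le\exp\Big(\frac{2\|w\|^2}{\log(en)}\Big).
\]
\end{lemma}

\begin{proof}
Put $y=\|w\|$. If $y\ge\frac12\log(en)$, the left side is at most $e^y\le\exp(2y^2/\log(en))$. Otherwise, comparing power series bounds it by
\[
1+\frac{\cosh y-1}n\le1+\frac{y^2e^y}{2n}\le1+\frac{\sqrt e\,y^2}{2\sqrt n}.
\]
The result follows because $\log(en)\le2\sqrt n$ and $\sqrt e<2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} Abramovich, F. and Grinshtein, V. (2013). Estimation of a sparse group of sparse vectors. \emph{Biometrika} 100, 355--370.

\bibitem{Ak} Akakpo, N. (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. \emph{Math. Methods Statist.} 21, 1--28.

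\bibitem{ACF} Autin, F., Claeskens, G. and Freyermuth, J.-M. (2015). Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. \emph{Electron. J. Stat.} 9, 1852--1883.

\bibitem{BPP} Benhaddou, R., Pensky, M. and Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. \emph{Electron. J. Stat.} 7, 1686--1715.

\bibitem{BS} Bigot, J. and Sapatinas, T. (2012). Nonparametric adaptive time-dependent multivariate function estimation. arXiv:1210.7640.

\bibitem{BM} Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

\bibitem{CKL} Chow, P.-L., Khasminskii, R. and Liptser, R. (2001). On estimation of time dependent spatial signal in Gaussian white noise. \emph{Stochastic Process. Appl.} 96, 161--175.

\bibitem{DLM} Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1416--1437.

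\bibitem{JV} Jeon, H. J. and Van Roy, B. (2024). Information-theoretic foundations for machine learning. arXiv:2407.12288.

\bibitem{Jo} Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft, Stanford University.

\bibitem{KLP} Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. \emph{Probab. Theory Related Fields} 121, 137--170.

\bibitem{Le90} Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem{Le15} Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.} 43, 1178--1242.

\bibitem{Ma} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896, Springer.

\bibitem{NvS} Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. \emph{Ann. Statist.} 25, 38--76.

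\bibitem{Ney} Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

\bibitem{RZ} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proc. AISTATS}, PMLR 51, 1232--1240.

\end{thebibliography}

\end{document}
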